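\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bxbar}{\overline{\boldsymbol{x}}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Pav}{\overline{P}_{\mathrm e}}
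\newcommand{\Pres}{\widehat{P}_{\mathrm e}}
\newcommand{\Pc}{P_{\mathrm c}}
\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\Khat}{\widehat{K}}

\title{Exact-Type versus Memoryless Noise: The Remaining Steps \\ of the Refuted Mismatched Decoding Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The claimed converse for mismatched decoding over binary-input channels (Balakirsky, 1995) was recently shown to break down at its Proposition 6.5 (Scarlett, 2026). Two other steps were left largely undecided. One is the \emph{combinatorial approximation lemma}, which says that fixing the type of the noise exactly does not affect whether a code is reliable. The other is Proposition 6.7 on restricted codes. For constant-composition codes and positive metrics, we show that (i) the lemma is false at every achievable rate for every non-trivial channel-metric pair, and Proposition 6.7 is also false; (ii) both have valid one-sided replacements that suffice for the converse, so that Proposition 6.5 is the only irreparable step; and (iii) for average error and maximum-likelihood decoding on channels with positive transition probabilities, the lemma holds at all rates below an explicit positive threshold, and fails at the mutual information. For a fixed composition, the threshold is within $O(\Gamma^4)$ of the mutual information, where $\Gamma$ is the smallest gap between two distinct log-likelihood ratios of the channel.
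\end{abstract}

\section{Introduction}

In mismatched decoding, the receiver is bound to a given additive metric, and only the code may be optimized \cite{Survey}. Balakirsky \cite{Bal} claimed that for binary-input channels, no code can exceed the LM rate of \cite{Hui,CN}. A counter-example was found in \cite{Counter}, and Scarlett \cite{Sca} recently traced the failure to \cite[Proposition 6.5]{Bal}.

Two further steps were questioned in \cite[Section 3.4]{Sca}. The first is the combinatorial approximation lemma \cite[Lemma 4.4]{Bal}. It compares the memoryless channel $W^n$ with the channel $W_n$ whose output has conditional type exactly $W$, and asserts that the same codes are reliable on both. It was noted in \cite{Sca} that this can fail at a rate equal to capacity. That example was regarded as degenerate, and the lemma was left open at the rates that matter for the converse. The second step is \cite[Proposition 6.7]{Bal}, whose proof was found to have gaps but whose statement was considered plausible.

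This paper determines how far the diagnosis extends to these two steps. For binary inputs, positive metrics and constant-composition codes, we show the following:
\begin{itemize}
\item[(i)] \emph{Both statements are false.} For every non-trivial channel-metric pair (see \eqref{eq:N1}--\eqref{eq:N2}) and at every achievable rate, there are codes whose maximal error tends to zero on $W_n$ and is at least $\frac12-o(1)$ on $W^n$ (Section \ref{sec:false-half}). Proposition 6.7 fails for a ternary-output channel, including at rates relevant to the converse (Section \ref{sec:67}).
\item[(ii)] \emph{Neither failure is fatal.} The error probability on $W_n$ is at most a constant times that on $W^n$ (Section \ref{sec:true-half}). The needed consequence of Proposition 6.7 also holds up to a constant when the test channel is strictly feasible, which is all that the converse requires (Section \ref{sec:67}).
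\item[(iii)] \emph{For average error and matched decoding, the lemma is true below a threshold.} If $W$ has positive entries, then every code of rate below an explicit $R^*>0$ that is reliable on $W_n$ is also reliable on $W^n$ (Section \ref{sec:ML}). For the binary symmetric channel (BSC) with uniform composition, $R^*$ exceeds $89\%$ of capacity at crossover probability $0.11$, and $99\%$ at $0.25$. The lemma fails at the mutual information itself, and for general metrics it fails at the LM rate and at every achievable rate above it (Section \ref{sec:avg-false}).
\end{itemize}
Item (iii) has an interpretation outside mismatched decoding. A random code at capacity can pass from reliable to unreliable while the noise type moves by $o(\sqrt n)$ symbols. No code of rate below $R^*$ can do so, whatever its structure. We do not determine what happens between $R^*$ and the mutual information.

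\subsection{Problem Setup}

{\bf Channels and codes.} Let $W=\{W_x(y)\}$ be a channel from $\{0,1\}$ to $\cY=\{1,\dots,L\}$, and let $L_x$ be the support size of $W_x$. Fix a composition $P=(p_0,p_1)$ with $p_0p_1>0$, which is shared by all codewords. As in \cite{Bal,Sca}, the distributions are rational, and block lengths are taken from an infinite set of multiples of a common denominator. We call such multiples \emph{admissible}. Logarithms are natural, and $c,C$ denote positive constants that depend on neither the block length nor the code.

For a conditional type $K$, the \emph{combinatorial channel} $K_n(\cdot|\bx)$ is uniform on the sequences having conditional type $K$ given $\bx$. We write $\Khat$ for the random conditional type produced by $W^n$. Given $\Khat=K$, the output of $W^n$ has law $K_n$.

{\bf The decoder.} For a metric $q(x,y)>0$, maximizing $\prod_i q(x_i,y_i)$ is the same as maximizing the \emph{score}
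\begin{equation}
S(\bx,\by)=\sum_{i=1}^n x_i\ell(y_i),\qquad \ell(y)=\log\frac{q(1,y)}{q(0,y)}.
\end{equation}
We label the outputs so that $\ell$ is non-decreasing. Ties count as errors, and we say that $\bxbar$ \emph{beats} $\bx$ if
\begin{equation}
S(\bxbar,\by)-S(\bx,\by)=\sum_{i:\,x_i=0,\,\bar x_i=1}\ell(y_i)-\sum_{i:\,x_i=1,\,\bar x_i=0}\ell(y_i)\ \ge\ 0. \label{eq:adv}
\end{equation}
The two sums have equally many terms, so an increasing affine change of $\ell$ has no effect. For an $n$-letter channel $K_n$, let $\Pe(\bx,K_n)$ be the error probability when $\bx$ is sent, and let $\Pe(K_n)$ and $\Pav(K_n)$ be its maximum and average over the code.

We call $(W,q)$ \emph{non-trivial} if
\begin{gather}
\eta:=\E_{W_1}[\ell]-\E_{W_0}[\ell]>0, \label{eq:N1}\\
\ell(y_0)\ge\ell(y_1)\quad\text{for some $y_0,y_1$ with } W_0(y_0)W_1(y_1)>0. \label{eq:N2}
\end{gather}
Without \eqref{eq:N1} the mismatch capacity is zero \cite{CN}, and without \eqref{eq:N2} no error can occur on either $W^n$ or $W_n$.

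{\bf Rates.} A code sequence has rate $R$ if $\frac1n\log|\cC_n|\to R$. We call $R$ \emph{achievable} if some sequence with this rate and composition $P$ has $\Pe(W^n)\to0$. Writing $PV=p_0V_0+p_1V_1$, the LM rate is
\begin{equation}
\Ilm(P,W)=\min\big\{I(P,V):\ PV=PW,\ \E_{V_1}[\ell]\ge\E_{W_1}[\ell]\big\}. \label{eq:LM}
\end{equation}
It is positive under \eqref{eq:N1}, and equals $I(P,W)$ when $q=W$. We call $V$ \emph{strictly feasible} if it meets the constraints in \eqref{eq:LM} with the inequality being strict.

\subsection{Related Work}

The closest work is \cite{Sca}, and we use Balakirsky's definitions and claims in the form given there. Valid single-letter converses have been obtained by other methods \cite{KG,SB}.

{\bf Fixed-type noise.} The usual passage from $W^n$ to $W_n$ loses a factor polynomial in $n$ \cite[Ch.~2]{CK}. That monotonicity avoids such a loss is a familiar fact for random graphs \cite[Ch.~1]{JLR}, and the idea of comparing with a more favorable type already appears in \cite{Bal}. Section \ref{sec:true-half} combines these observations with a correlation inequality.

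{\bf Widths of decoding thresholds.} Upper bounds on the transition width of linear codes under i.i.d.~noise were proved in \cite{TZ,Hassani}. A lower bound of order $n^{-1/2}$ \cite[Proposition 1]{Hassani} follows from the fluctuation of the number of errors, and so disappears once that number is fixed. For LDPC ensembles under iterative erasure decoding, Amraoui \emph{et al.}~\cite{AMRU} computed the fluctuation that remains. We are not aware of an earlier result for arbitrary codes of the kind in Section \ref{sec:ML}.

{\bf Techniques.} Section \ref{sec:ML} uses the ``more capable'' ordering of K\"orner and Marton \cite{KM}, together with Arimoto's functional \cite{Arimoto}, which is known to behave well under causal adaptation \cite{PV}. The plan of exposing fluctuations through a small change of measure is borrowed from Eldan and Lee \cite{EL} and Chatterjee \cite{Chatterjee}.

\section{Summary of the Steps in Question}\label{sec:summary}

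Let $V\neq W$ satisfy the constraints in \eqref{eq:LM}, with $I(P,V)\le I(P,W)$. As laid out in \cite[Section 3]{Sca}, the claimed converse rests on the chain
\begin{equation}
\Pe(V^n)\overset{\mathrm{L4.4}}{\approx}\Pe(V_n)\overset{\mathrm{P6.5}}{\approx}\Pres(V_n)\overset{\mathrm{P6.7}}{\lesssim}\Pres(W_n)\le\Pe(W_n)\overset{\mathrm{L4.4}}{\approx}\Pe(W^n). \label{eq:chain}
\end{equation}
Here $a_n\lesssim b_n$ means that $\liminf a_n>0$ implies $\liminf b_n>0$, and $\approx$ means that both directions hold.

{\bf The restricted error probability.} Let $\Delta V_a$ be the distribution proportional to $[V_a-W_a]^+$, and let $\Delta W_a$ be the one proportional to $[W_a-V_a]^+$. Since $PV=PW$, we have $\Delta W_a=\Delta V_{1-a}$.

Send $\bx$ over $V_n$. For each $(a,y)$, \emph{mark} a uniformly random set of $np_a[V_a(y)-W_a(y)]^+$ positions among those with $(x_i,y_i)=(a,y)$. This is the selector denoted by $\widehat Q_n$ in \cite{Sca}. For a word $\bxbar$, let $k_{ab}(y)$ count the marked positions with $(x_i,\bar x_i,y_i)=(a,b,y)$, and set $k_{ab}=\sum_yk_{ab}(y)$. (In \cite{Sca} the index $a$ is read from the output, which gives the same counts under this selector.) The word $\bxbar$ \emph{survives} if
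\begin{equation}
|k_{ab}(y)-k_{ab}\Delta V_a(y)|\le\alpha_nk_{ab}\qquad\text{for all }a,b,y. \label{eq:restr}
\end{equation}
The transmitted word always survives. The quantity $\Pres(V_n)$ is the probability that some surviving competitor beats $\bx$, maximized over $\bx$. Interchanging $V$ and $W$ defines $\Pres(W_n)$. Propositions 6.5 and 6.7 make their claims for some tolerance sequence with $\alpha_n\to0$ and $\alpha_n\sqrt n\to\infty$.

\section{Diagnosing the Remaining Steps}

\subsection{The Valid Half of the Combinatorial Approximation Lemma}\label{sec:true-half}

Write $K_x(>\!j)=\sum_{y>j}K_x(y)$. We say that $K$ is \emph{worse} than $K'$, written $K\preceq K'$, if
\begin{equation}
K_0(>\!j)\ge K_0'(>\!j)\quad\text{and}\quad K_1(>\!j)\le K_1'(>\!j)\qquad\text{for all }j. \label{eq:order}
\end{equation}

\begin{lemma}\label{lem:mono}
If $K\preceq K'$ are conditional types, then $\Pe(\bx,K_n)\ge\Pe(\bx,K'_n)$ for every code and every codeword $\bx$.
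\end{lemma}
\begin{proof}
On the zeros of $\bx$, list the outputs prescribed by each type in increasing order, and apply one uniformly random permutation to both lists. Do the same independently on the ones. This gives $\by\sim K_n$ and $\by'\sim K_n'$, with $y_i\ge y_i'$ on the zeros and $y_i\le y_i'$ on the ones. By \eqref{eq:adv}, any word that beats $\bx$ at $\by'$ also does so at $\by$.
\end{proof}

\begin{theorem}\label{thm:true}
For every binary-input channel, positive metric, constant-composition code and codeword $\bx$,
\begin{equation}
\Pe(\bx,W_n)\le2^{L_0+L_1-2}\,\Pe(\bx,W^n).
\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:mono} gives $\Pe(\bx,W^n)\ge\Pp[\Khat\preceq W]\,\Pe(\bx,W_n)$. After sure and repeated conditions are removed from \eqref{eq:order}, the event $\{\Khat\preceq W\}$ is an intersection of $L_0+L_1-2$ events. Each says that a binomial variable lies weakly on one side of its mean. The mean is an integer and is therefore a median \cite{KB}, so each event has probability at least $\frac12$.

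All of these events are increasing once the order of $\cY$ is reversed on the ones of $\bx$. Harris's inequality \cite{Harris} states that increasing events of independent variables are positively correlated, so $\Pp[\Khat\preceq W]\ge2^{-(L_0+L_1-2)}$.
\end{proof}

For the channel in \cite{Counter}, this replaces the factor $(n+1)^6$ used in \cite{Sca} by $8$.

{\bf The role of binary inputs.} The corresponding statement fails for maximum-likelihood decoding with three inputs. Let inputs $1$ and $2$ be received without noise, and let input $0$ produce a uniform output in $\{1,2\}$. For even $m$, take the word $\bx=(0^m,1^{m/2}2^{m/2})$ and all words $(\boldsymbol v,0^m)$ with $\boldsymbol v\in\{1,2\}^m$ balanced. A tie occurs for $\bx$ exactly when the first half of its output is balanced, and each other word has error probability $2^{-m}$ on $W^n$. Hence $\Pe(W_n)=1$, whereas $\Pe(W^n)=\binom{m}{m/2}2^{-m}\to0$.

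\subsection{Failure of the Other Half at Every Rate}\label{sec:false-half}

\begin{theorem}\label{thm:false}
Let $(W,q)$ be non-trivial, and let $R\ge0$ be achievable. Then there is a code sequence of rate $R$ with
\begin{equation}
\Pe(W_n)\to0,\qquad\liminf_{n\to\infty}\Pe(W^n)\ge\tfrac12.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:false}.
\end{proof}

The construction surrounds one codeword with random neighbors at distance of order $n^{2/3}$. There are slightly too few of them to cause an error at type $W$, but enough to do so after an unfavorable fluctuation of the type. The neighbors themselves remain decodable.

If a rate is not achievable, then any sequence of that rate that is reliable on $W_n$ is already a counter-example. So for a non-trivial pair, \cite[Lemma 4.4]{Bal} fails at every rate at which either channel has a reliable code sequence. This includes the BSC with maximum-likelihood decoding at every rate below capacity. It also includes the example of \cite{Sca} at $R=0.1375$, which lies in the range $I(P,V)<R<I(P,W)$ left open there.

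\subsection{Failure and Repair of \cite[Proposition 6.7]{Bal}}\label{sec:67}

Let $P=(\frac12,\frac12)$, and let
\begin{equation}
W=\begin{bmatrix}3/4&0&1/4\\0&1&0\end{bmatrix},\qquad
V=\begin{bmatrix}1/2&1/2&0\\1/4&1/2&1/4\end{bmatrix},\qquad
\ell=(0,\,1,\,2.02). \label{eq:ex67}
\end{equation}
We have $PV=PW=(\frac38,\frac12,\frac18)$ and $\E_{V_1}[\ell]=1.005>1=\E_{W_1}[\ell]$, so $V$ is strictly feasible. Also $I(P,V)<0.108$ and $I(P,W)=\log2$.

\begin{theorem}\label{thm:67false}
Under \eqref{eq:ex67}, for each $R\in[0,0.148]$ there is a code sequence of rate $R$ such that $\Pres(V_n)\ge\frac14$ and $\Pres(W_n)\to0$ for every tolerance sequence $\alpha_n\to0$.
\end{theorem}
\begin{proof}
Draw $\lceil e^{nR}\rceil$ independent pairs of words. Each pair consists of a uniform balanced word and a \emph{twin}, obtained by exchanging a random zero with a random one. Both members of a pair are uniformly distributed.

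Under $V_n$, the two positions in which $\bx$ differs from its twin both receive output $2$ with probability $\frac14$, and this produces a tie. On this event the twin survives. Indeed, \eqref{eq:restr} is automatic for $a=0$ because $\Delta V_0$ is a point mass. For $a=1$, output $2$ is never marked, so $k_{10}=0$ and the counts $k_{11}(y)$ have exactly the prescribed proportions.

Under $W_n$, every one of $\bx$ receives output $2$. Among the zeros, $n/8$ are marked with output $3$, another $n/8$ are marked with output $1$, and $n/4$ are unmarked with output $1$. Thus $\Delta W_0=(\frac12,0,\frac12)$. Assume that $\alpha_n\le0.004$. If a competitor at distance $2r$ survives and beats $\bx$, then
\begin{equation}
r\le2.02\,k_{01}(3),\qquad k_{01}(3)\le0.504\,k_{01}. \label{eq:67cond}
\end{equation}
For the twin we have $k_{01}\le r=1$, and these conditions are incompatible.

In general, \eqref{eq:67cond} gives $r-k_{01}\le0.02\,k_{01}\le0.02\,n/4$. The competitor therefore has ones in at most $2\%$ of the unmarked zeros of $\bx$. With $h$ denoting binary entropy, an independent balanced word has this property with probability at most
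\begin{equation}
(n+1)\exp\Big(-\frac n4\big(\log2-h(0.02)\big)\Big)\le(n+1)e^{-0.1487n}.
\end{equation}
The property does not involve $\alpha_n$. Apply the union bound, fix a good realization, and retain the better half of the pairs. This also removes any repeated words.
\end{proof}

The chain \eqref{eq:chain} only uses Proposition 6.7 to reach the \emph{unrestricted} error probability on $W_n$. This weaker statement is true. The proof uses the coupling of $V_n$ and $W_n$ through the marked positions that underlies \cite{Bal}, but needs no concentration of the counts $k_{ab}$. It thereby avoids the gap identified in \cite[Section 3.4.1]{Sca}.

\begin{theorem}\label{thm:67true}
If $V$ is strictly feasible, then there is $c>0$ such that every code satisfies $\Pe(W_n)\ge c\,\Pres(V_n)$ whenever $\alpha_n\le c$.
\end{theorem}
\begin{proof}
Normalize $\ell$ to take values in $[0,1]$, and set $m_a=\E_{\Delta V_a}[\ell]$. Since $V_1-W_1$ is a positive multiple of $\Delta V_1-\Delta V_0$, strict feasibility gives $\tau:=m_1-m_0>0$. Take $c=\tau/(2L)$.

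Generate $\by\sim V_n(\cdot|\bx)$ and the marks. For each $a$, refill the marked positions having $x_i=a$ with a uniformly random arrangement of type $\Delta W_a$. The result has conditional type $W$, and its law is invariant under permutations that fix $\bx$. It is therefore distributed as $W_n(\cdot|\bx)$.

Condition on an output and marks for which some surviving $\bxbar$ beats $\bx$. Fix one such word, and set $r=k_{01}+k_{10}$. By \eqref{eq:restr}, the marked positions contribute at most $k_{01}m_0-k_{10}m_1+\alpha_nLr$ to \eqref{eq:adv} before refilling. Afterwards, their contribution has mean $k_{01}m_1-k_{10}m_0$. So the change in \eqref{eq:adv} has mean at least $\tau r/2$, and it never exceeds $r$. It is thus non-negative with probability at least $\tau/2$ (surely, if $r=0$), in which case $\bxbar$ still beats $\bx$.
\end{proof}

\begin{corollary}\label{cor:65}
Let $V$ be strictly feasible. Every code sequence of rate $R>I(P,V)$ with $\Pe(W^n)\to0$ violates \cite[Proposition 6.5]{Bal}, for every choice of $\alpha_n\to0$.
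\end{corollary}
\begin{proof}
Theorems \ref{thm:true} and \ref{thm:67true} give $\Pres(V_n)\le C\,\Pe(W^n)\to0$. On the other hand, Fano's inequality gives $\liminf\Pe(V_n)\ge1-I(P,V)/R$, as shown in \cite[Section 3.1]{Sca}.
\end{proof}

The test channel in \cite{Sca} is strictly feasible, so this extends the conclusion of \cite[Section 3.3]{Sca} from one ensemble to all such codes. No dual certificate is needed.

{\bf Discussion.} The converse loses nothing by using only strictly feasible channels. If one exists, then by convexity and continuity, rational ones approach the minimum in \eqref{eq:LM}. If none exists, then every feasible $V$ induces the unique monotone coupling of $X$ and $\ell(Y)$. In that case $\Ilm(P,W)\ge I(X;\ell(Y))$, and the converse follows from Fano's inequality because the decoder only sees $\ell(Y)$. Hence every step of \eqref{eq:chain} other than Proposition 6.5 can be replaced by a valid one that serves the same purpose.

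\subsection{Failure for Average Error}\label{sec:avg-false}

The codes in Theorem \ref{thm:false} have only one bad codeword, so it is natural to try to rescue the lemma by passing to average error. At the rates of interest for the converse, this does not work.

\begin{theorem}\label{thm:avg}
Let $(W,q)$ be non-trivial. Suppose that either $R=\Ilm(P,W)$, or $R>\Ilm(P,W)$ is achievable. Then there is a code sequence of rate $R$ with
\begin{equation}
\Pav(W_n)\to0,\qquad\liminf_{n\to\infty}\Pav(W^n)\ge2^{-(L_0+L_1-2)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

For $q=W$, this is the failure at the mutual information that was pointed out in \cite[Section 3.4.2]{Sca}. We show next that under matched decoding, it cannot occur at rates below a threshold.

\section{A Valid Two-Sided Lemma for Matched Decoding}\label{sec:ML}

In this section, all entries of $W$ are positive, $W_0\ne W_1$, and $q=W$. Let $\Gamma$ be the smallest positive difference between two values of $\ell=\log(W_1/W_0)$, and define
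\begin{equation}
\sigma=\frac{\sinh(\Gamma/2)}{\Gamma/2},\qquad
\delta=\frac{(\sigma-1)^2}{4\sigma}\cdot\max\{p_0,p_1\}^2\cdot\max\bigg\{\frac{D(W_0\|PW)}{p_1^2},\frac{D(W_1\|PW)}{p_0^2}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:ML}
The threshold $R^*$ in \eqref{eq:Rstar} satisfies $R^*>0$ and $R^*\ge I(P,W)-\delta$. For every $R<R^*$, there are $c,C>0$ such that every code with composition $P$ and at most $e^{nR}$ codewords satisfies
\begin{equation}
\Pav(W^n)\le C\,\Pav(W_n)^c+Ce^{-cn}. \label{eq:ML}
\end{equation}
In particular, by Theorem \ref{thm:true}, at rates below $R^*$ we have $\Pav(W_n)\to0$ if and only if $\Pav(W^n)\to0$.
\end{theorem}

We have $(\sigma-1)^2/(4\sigma)\sim\Gamma^4/2304$ as $\Gamma\to0$, and $D(W_x\|PW)\le\log(1/p_x)$. Hence $\delta=O(\Gamma^4)$ for fixed $P$. For a symmetric channel with uniform $P$, the bound reads
\begin{equation}
R^*\ge\Big(1-\frac{(\sigma-1)^2}{4\sigma}\Big)I(P,W).
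\end{equation}
The factor exceeds $0.89$ for the BSC$(0.11)$, exceeds $0.99$ for the BSC$(0.25)$, and exceeds $0.9995$ whenever $\Gamma\le1$.

The assumption on the entries of $W$ cannot simply be dropped. Consider the Z-channel in which input $1$ is noiseless, where maximum-likelihood decoding corresponds to a positive metric with $\ell(y)=y$. Take the codes from Theorem \ref{thm:avg} on a shorter block with a smaller fraction of ones, and pad them with ones to reach composition $P$. Padding changes neither error probability, so the lemma fails at arbitrarily small positive rates.

{\bf Idea of the proof.} Consider first a linear code on the erasure channel. Below capacity, a positive fraction of the bits are determined by earlier outputs. Erasing those bits slightly less often does not help the decoder, yet it moves the noise type to the favorable side of $W$. A change of order $n^{-1/2}$ suffices, and this distorts the law of the noise by only a bounded amount. So reliability at favorable types implies reliability at typical ones.

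In general, earlier outputs only give a guess of the next input. We will then improve the channel for the likelier input, and degrade it for the other. The type improves overall, while the decoder gains nothing.

\subsection{Useful Technical Definitions}

Let $Q_p=(1-p)W_0+pW_1$, and let $I(p)$ be the mutual information of $W$ when input $1$ has probability $p$. For $\mu\in[0,1]$, define
\begin{equation}
s_1(\mu)=(\mu-p_1)-\kappa|\mu-p_1|,\qquad s_0(\mu)=(p_1-\mu)-\kappa|\mu-p_1|,\qquad\kappa=\frac{\sigma-1}{\sigma+1}.
\end{equation}
For a distribution $\nu$ of $\mu$, set $g_1(\nu)=\E_\nu[\mu s_1(\mu)]$ and $g_0(\nu)=\E_\nu[(1-\mu)s_0(\mu)]$. The threshold is
\begin{equation}
R^*=\min\big\{\E_\nu[I(\mu)]:\ \E_\nu[\mu]=p_1,\ \min\{g_0(\nu),g_1(\nu)\}\le0\big\}. \label{eq:Rstar}
\end{equation}
The feasible set is weakly compact, and contains the point mass at $p_1$.

\begin{lemma}
We have $R^*>0$ and $R^*\ge I(P,W)-\delta$.
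\end{lemma}
\begin{proof}
If $\E_\nu[I(\mu)]=0$, then $\nu$ is supported on $\{0,1\}$. With mean $p_1$, this gives $g_0=g_1=(1-\kappa)p_0p_1>0$. Hence $R^*>0$.

Let $\nu$ be feasible with variance $v$. The Cauchy--Schwarz inequality gives $g_x(\nu)\ge v-\kappa\sqrt{v(v+p_x^2)}$, and so
\begin{equation}
v\le\frac{\kappa^2}{1-\kappa^2}\max\{p_0,p_1\}^2=\frac{(\sigma-1)^2}{4\sigma}\max\{p_0,p_1\}^2. \label{eq:var}
\end{equation}
Moreover, $I(P,W)-\E_\nu[I(\mu)]=\E_\nu[D(Q_\mu\|Q_{p_1})]$. With $F(p)=\sum_y(W_1(y)-W_0(y))^2/Q_p(y)$, Taylor's formula gives
\begin{equation}
D(Q_\mu\|Q_{p_1})=(\mu-p_1)^2\int_0^1(1-z)F\big(p_1+z(\mu-p_1)\big)\,dz.
\end{equation}
Since $F$ is convex, the integral is convex in $\mu$. It is therefore at most the larger of its values at $\mu=0$ and $\mu=1$, which are $D(W_0\|PW)/p_1^2$ and $D(W_1\|PW)/p_0^2$. Combining this with \eqref{eq:var} proves the claim.
\end{proof}

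Fix $R<R^*$ and a code as in the theorem. Let $\Pp$ be the joint law of a uniform codeword $\bX$ and its output $\bY$ from $W^n$, and define
\begin{equation}
\mu_i=\Pp[X_i=1\mid Y_1,\dots,Y_{i-1}].
\end{equation}
We regard $\mu_i$ as a fixed function of the first $i-1$ outputs, even when their law is changed below.

\begin{lemma}\label{lem:drift}
There is $\gamma>0$, depending only on $(P,W,R)$, such that the event
\begin{equation}
\cA=\Big\{\sum_{i:\,X_i=x}s_x(\mu_i)\ge\gamma n\ \text{ for }x=0,1\Big\}
\end{equation}
satisfies $\Pp[\cA^c]\le Ce^{-cn}$.
\end{lemma}
\begin{proof}
Call a random sum \emph{negligible} if, for each $\zeta>0$, its modulus exceeds $\zeta n$ with probability at most $Ce^{-cn}$. By the Azuma--Hoeffding inequality \cite{Hoeffding}, martingales with bounded increments are negligible.

We first claim that $\sum_i(X_i-\mu_i)\psi(\mu_i)$ is negligible for any fixed bounded $\psi$. Since $W_0\neq W_1$, there is a function $\xi$ on $\cY$ with $\E_{W_x}[\xi]=x$ for $x=0,1$. The sum $\sum_i(\xi(Y_i)-\mu_i)\psi(\mu_i)$ is a martingale in the filtration of the outputs. The sum $\sum_i(\xi(Y_i)-X_i)\psi(\mu_i)$ is a martingale in the filtration that also contains $\bX$. Subtracting them proves the claim.

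Next, since $\Pp(\bY)\ge e^{-nR}W^n(\bY|\bX)$, we have
\begin{equation}
\sum_{i=1}^n\log\frac{W_{X_i}(Y_i)}{Q_{\mu_i}(Y_i)}\le nR.
\end{equation}
The terms are bounded because $W$ is positive. The left-hand side differs from $\sum_iD(W_{X_i}\|Q_{\mu_i})$ by a martingale. By the claim, the latter sum differs negligibly from $\sum_iI(\mu_i)$. The claim also shows that $\sum_i\mu_i-np_1$ is negligible.

Let $\widehat\nu$ be the empirical distribution of $\mu_1,\dots,\mu_n$. For any fixed $\zeta>0$, with probability $1-Ce^{-cn}$ we thus have
\begin{equation}
|\E_{\widehat\nu}[\mu]-p_1|\le\zeta,\qquad\E_{\widehat\nu}[I(\mu)]\le R+\zeta.
\end{equation}
Since $R<R^*$, compactness provides $\zeta,\gamma>0$ for which these conditions force $g_0(\widehat\nu),g_1(\widehat\nu)\ge2\gamma$. Applying the claim with $\psi=s_0$ and $\psi=s_1$ completes the proof.
\end{proof}

\subsection{A Perturbation That Does Not Help the Decoder}

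Choose $u$ with $\ell(u+1)-\ell(u)=\Gamma$, and let $b$ be the midpoint of these two values. Let $\mathbf e_y$ be the point mass at $y$. For a small constant $\varepsilon\in(0,\gamma]$, define
\begin{align}
\Delta_1^\mu&=(s_1(\mu)-\varepsilon)(\mathbf e_{u+1}-\mathbf e_u)+\varepsilon^2(\mathbf e_L-\mathbf e_1), \label{eq:D1}\\
\Delta_0^\mu&=-e^{-b}\big[(s_0(\mu)-\varepsilon)(\mathbf e_{u+1}-\mathbf e_u)+\varepsilon^2(\mathbf e_L-\mathbf e_1)\big]. \label{eq:D0}
\end{align}
For a channel $K$ and an exponent $\beta$, let
\begin{equation}
\phi_\beta(p,K)=\sum_y\big((1-p)K_0(y)^\beta+pK_1(y)^\beta\big)^{1/\beta}.
\end{equation}

\begin{lemma}\label{lem:single}
For sufficiently small $\varepsilon$, there are $\beta>1$ and $t_0>0$ such that, for all $t\in[0,t_0]$ and $\mu,p\in[0,1]$, the matrix $W+t\Delta^\mu$ is a channel and $\phi_\beta(p,W+t\Delta^\mu)\le\phi_\beta(p,W)$.
\end{lemma}
\begin{proof}
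Let $J(p,\mu)$ be the derivative at $t=0$ of the mutual information of $W+t\Delta^\mu$ under the input distribution $(1-p,p)$. Then
\begin{equation}
J(p,\mu)=(1-p)\sum_y\Delta_0^\mu(y)\log\frac{W_0(y)}{Q_p(y)}+p\sum_y\Delta_1^\mu(y)\log\frac{W_1(y)}{Q_p(y)}.
\end{equation}
Set $w(z)=(1-p+pe^z)^{-1}$. As functions of $z=\ell(y)$, the two logarithms have derivatives $-pe^zw(z)$ and $(1-p)w(z)$. Hence
\begin{equation}
\frac{J(p,\mu)}{p(1-p)}=(s_1(\mu)-\varepsilon)\theta_1+(s_0(\mu)-\varepsilon)\theta_0+\varepsilon^2\int_{\ell(1)}^{\ell(L)}(1+e^{z-b})w(z)\,dz, \label{eq:J}
\end{equation}
where $\theta_1=\int w(z)\,dz$ and $\theta_0=\int e^{z-b}w(z)\,dz$, both over $[\ell(u),\ell(u+1)]$.

On this interval, both $e^{z-b}$ and $e^{b-z}$ have average $\sigma$. Since $w$ is non-increasing and $e^zw(z)$ is non-decreasing, Chebyshev's integral inequality gives $\theta_0\le\sigma\theta_1$ and $\theta_1\le\sigma\theta_0$. Equivalently, $|\theta_1-\theta_0|\le\kappa(\theta_1+\theta_0)$, and therefore
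\begin{equation}
s_1(\mu)\theta_1+s_0(\mu)\theta_0=(\mu-p_1)(\theta_1-\theta_0)-\kappa|\mu-p_1|(\theta_1+\theta_0)\le0.
\end{equation}
The function $w$ is bounded above and below on $[\ell(1),\ell(L)]$, uniformly in $p$. So for small $\varepsilon$, the right-hand side of \eqref{eq:J} is at most a negative constant.

Now let $\Psi=\phi_\beta(p,W+t\Delta)-\phi_\beta(p,W)$, where the rows of $\Delta$ sum to zero. Since $W$ is positive, $\Psi$ is smooth in $(\beta,t,p,\Delta)$ for $\beta$ near $1$, small $t$, $p\in[0,1]$ and bounded $\Delta$. It vanishes when $\beta=1$, when $t=0$, and when $p\in\{0,1\}$. Taylor's formula with integral remainder then gives
\begin{equation}
\Psi=(\beta-1)\,t\,p(1-p)\,\Xi(\beta,t,p,\Delta)
\end{equation}
with $\Xi$ continuous. The derivative of $\phi_\beta$ at $\beta=1$ is the mutual information, so $\Xi(1,0,p,\Delta^\mu)$ equals the right-hand side of \eqref{eq:J}. By compactness, $\Xi$ remains negative for all $p$ and $\mu$ when $\beta-1$ and $t$ are small enough.
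\end{proof}

For $t\in[0,t_0]$, let $\Qq_t$ be the law under which $\bX$ is a uniform codeword and the $i$-th output is drawn from $W_{X_i}+t\Delta^{\mu_i}_{X_i}$. Let $\cE$ be the error event of our fixed decoder.

\begin{lemma}\label{lem:compare}
For all $t\in[0,t_0]$, we have $\Pav(W^n)\le\frac{2\beta}{\beta-1}\,\Qq_t[\cE]$.
\end{lemma}
\begin{proof}
For a joint law $\Qq$, set
\begin{equation}
\Phi(\Qq)=\sum_{\by}\Big(\sum_{\bx}\Qq(\bx,\by)^\beta\Big)^{1/\beta},\qquad\Pc(\Qq)=\sum_{\by}\max_{\bx}\Qq(\bx,\by).
\end{equation}
Every probability vector satisfies $\|\nu\|_\infty\le\|\nu\|_\beta\le\|\nu\|_\infty^{1-1/\beta}$. Applying this to the posterior and using Jensen's inequality gives $\Pc\le\Phi\le\Pc^{1-1/\beta}$.

Let $\Qq^{(j)}$ use the perturbed channel for the first $j$ outputs, and $W$ thereafter. Fix all outputs except the $j$-th, which also fixes $\mu_j$. We can write
\begin{equation}
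\Qq^{(j)}(\bx,\by)=f(\bx)\,(W+t\Delta^{\mu_j})_{x_j}(y_j),\qquad\Qq^{(j-1)}(\bx,\by)=f(\bx)\,W_{x_j}(y_j),
\end{equation}
where $f$ does not depend on $y_j$. Let $p=\sum_{\bx:x_j=1}f(\bx)^\beta/\sum_{\bx}f(\bx)^\beta$. The sums over $y_j$ in $\Phi(\Qq^{(j)})$ and $\Phi(\Qq^{(j-1)})$ are the same multiple of $\phi_\beta(p,W+t\Delta^{\mu_j})$ and $\phi_\beta(p,W)$ respectively. Lemma \ref{lem:single} thus gives $\Phi(\Qq^{(j)})\le\Phi(\Qq^{(j-1)})$, and hence
\begin{equation}
1-\Qq_t[\cE]\le\Pc(\Qq_t)\le\Phi(\Qq_t)\le\Phi(\Pp)\le\Pc(\Pp)^{1-1/\beta}.
\end{equation}
By Bernoulli's inequality, $1-\Pc(\Pp)\le\frac{\beta}{\beta-1}\Qq_t[\cE]$. Finally, $\Pav(W^n)\le2(1-\Pc(\Pp))$, because even the best decoder has conditional error probability at least $\frac12$ when the maximum likelihood is tied.
\end{proof}

\subsection{Completion of the Argument}

Let $\cG$ be the event that the conditional type $\Khat$ of $(\bX,\bY)$ satisfies $W\preceq\Khat$. By Lemma \ref{lem:mono},
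\begin{equation}
\Pp[\cE\cap\cG]\le\Pav(W_n). \label{eq:EG}
\end{equation}

{\bf The perturbed type is favorable.} Under $\Qq_t$, for each $j<L$, the quantity $np_1\big(\Khat_1(>\!j)-W_1(>\!j)\big)$ is a martingale with increments bounded by one, plus the drift
\begin{equation}
t\sum_{i:\,X_i=1}\big((s_1(\mu_i)-\varepsilon)\1\{j=u\}+\varepsilon^2\big).
\end{equation}
On $\cA$, this drift is at least $tnp_1\varepsilon^2$, since $\varepsilon\le\gamma$. Similarly, \eqref{eq:D0} shows that $np_0\big(W_0(>\!j)-\Khat_0(>\!j)\big)$ has drift at least $e^{-b}tnp_0\varepsilon^2$ on $\cA$. The Azuma--Hoeffding inequality gives a constant $c_1>0$ such that
\begin{equation}
\Qq_t[\cA\cap\cG^c]\le2Le^{-c_1nt^2}. \label{eq:AG}
\end{equation}

{\bf The change of measure is small.} Each perturbed output distribution has $\chi^2$-divergence at most $C_1t^2$ from the corresponding row of $W$. Successive conditioning gives $\E_{\Pp}[(d\Qq_t/d\Pp)^2]\le e^{C_1nt^2}$. By Cauchy--Schwarz, every event $\mathcal B$ therefore satisfies
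\begin{equation}
\Qq_t[\mathcal B]\le e^{C_1nt^2/2}\sqrt{\Pp[\mathcal B]}. \label{eq:CM}
\end{equation}

{\bf Combining the bounds.} Set $\omega=\Pav(W_n)+C_2e^{-c_2n}$, where the last term bounds $\Pp[\cA^c]$. We may assume that $C_2\ge1$ and $c_2\le2C_1t_0^2$. We may also assume that $\omega<1$, since \eqref{eq:ML} is otherwise trivial. Apply \eqref{eq:CM} to $\mathcal B=(\cE\cap\cG)\cup\cA^c$, and use \eqref{eq:EG} and \eqref{eq:AG} to obtain
\begin{equation}
\Qq_t[\cE]\le e^{C_1nt^2/2}\sqrt\omega+2Le^{-c_1nt^2}.
\end{equation}
The choice $nt^2=\log(1/\omega)/(2C_1)$ satisfies $t\le t_0$, and gives $\Qq_t[\cE]\le\omega^{1/4}+2L\omega^{c_1/(2C_1)}$. Lemma \ref{lem:compare} now yields \eqref{eq:ML}, which proves Theorem \ref{thm:ML}. \qed

\section{Conclusion}

For binary inputs, positive metrics and constant-composition codes, the status of the two steps questioned in \cite{Sca} is as follows:
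\begin{enumerate}
\item[(i)] The combinatorial approximation lemma fails at every achievable rate of every non-trivial pair, and \cite[Proposition 6.7]{Bal} is false.
\item[(ii)] Theorems \ref{thm:true} and \ref{thm:67true} replace both steps for the purpose of the converse, leaving \cite[Proposition 6.5]{Bal} as its only irreparable step.
\item[(iii)] For average error and matched decoding on positive channels, the lemma holds below $R^*$ and fails at $I(P,W)$.
\end{enumerate}
Two questions about average error remain open. We do not know whether Theorem \ref{thm:ML} extends to all $R<I(P,W)$, and we have no analogue of it for general metrics below the LM rate.

\appendix

\section{Proof of Theorem \ref{thm:false} (Failure at Every Rate)}\label{app:false}

Normalize $\ell$ to take values in $[0,1]$, and let $p_{\min}=\min\{p_0,p_1\}$.

{\bf Specification of the code.} Take codes $\cC$ of length $m$ and rate $R$ with $\Pe(W^m)\to0$, and fix $\bc^*\in\cC$. Choose an admissible $s\sim m^{5/6}$, and set $n=m+s$ and $d=\lfloor n^{2/3}\rfloor$. Let $\ba$ and $\ba^*$ be words of length $s$ and composition $P$ that differ in $2p_{\min}s$ positions.

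The new code contains $\bx^*=(\ba^*,\bc^*)$ and the \emph{ordinary} words $(\ba,\bc)$ for $\bc\in\cC\setminus\{\bc^*\}$. Suppose that one of these words is sent over $W^n$. By Hoeffding's inequality and the reliability of $\cC$, the following holds with probability $1-o(1)$, uniformly in the word:
\begin{itemize}
\item[($*$)] Among these words, the transmitted one has the strictly highest score, and it leads each word with the other prefix by at least $\eta p_{\min}s/2$.
\end{itemize}

A \emph{random neighbor} is obtained by flipping $d$ uniformly chosen zeros and $d$ uniformly chosen ones of $\bx^*$. Let $\pi(K)$ be the probability that it beats $\bx^*$ at a fixed output of conditional type $K$. By \eqref{eq:N1} and Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, we have $\pi(W)\le e^{-cd}$. Flipping only zeros with output $y_0$ and ones with output $y_1$, as in \eqref{eq:N2}, shows that $\pi(W)\ge e^{-Cd}$. We add
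\begin{equation}
N=\big\lfloor1/(n\pi(W))\big\rfloor
\end{equation}
independent random neighbors to the code. Since $\log N=o(n)$, the rate is unchanged.

{\bf Sensitivity to the type.} We claim that when $\bx^*$ is sent over $W^n$,
\begin{equation}
\Pp\big[N\pi(\Khat)\ge n\big]\ge\tfrac12-o(1). \label{eq:sens}
\end{equation}
For $(x,y)$ with $W_x(y)>0$, let $n_{xy}=np_xW_x(y)$, and let $n_{xy}+G_{xy}$ be the actual number of positions with input $x$ and output $y$. With probability $1-o(1)$, we have $|G_{xy}|\le\sqrt n\log n$ for all $(x,y)$.

Whether a neighbor beats $\bx^*$ depends only on the numbers $r_{xy}$ of flipped positions in these classes. The probability of a given array $(r_{xy})$ under $\Khat$, divided by its probability under $W$, is
\begin{equation}
\prod_{x,y}\prod_{j=0}^{r_{xy}-1}\Big(1+\frac{G_{xy}}{n_{xy}-j}\Big)=\exp\Big(\sum_{x,y}\frac{r_{xy}G_{xy}}{n_{xy}}+o(1)\Big).
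\end{equation}
Here the error term is $O(d^2n^{-3/2}\log n+dn^{-1}\log^2n)$, uniformly in the array.

Let $dA_x(y)$ be the mean of $r_{xy}$ under type $W$, conditioned on the neighbor beating $\bx^*$. Then $A_0$ and $A_1$ are distributions, and $\E_{A_0}[\ell]\ge\E_{A_1}[\ell]$. Jensen's inequality gives
\begin{equation}
\log\frac{\pi(\Khat)}{\pi(W)}\ge dZ-o(1),\qquad Z=\sum_{x,y}\frac{A_x(y)G_{xy}}{n_{xy}}=\sum_{i=1}^n\frac1{np_{x_i^*}}\Big(\frac{A_{x_i^*}(Y_i)}{W_{x_i^*}(Y_i)}-1\Big).
\end{equation}
The terms of the last sum are independent, centered, and $O(1/n)$. By \eqref{eq:N1}, we have $\|A_0-W_0\|_1+\|A_1-W_1\|_1\ge\eta$, so the variance of $Z$ is at least $c/n$. The Berry--Esseen theorem gives $\Pp[Z\ge n^{-3/5}]\to\frac12$. Since $dn^{-3/5}\sim n^{1/15}$ and $N\pi(W)\ge1/(2n)$ for large $n$, this proves \eqref{eq:sens}.

{\bf Fixing the neighbors.} With probability $1-o(1)$, the neighbors have the following three properties.
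\begin{itemize}
\item[(a)] On $W_n$, some neighbor beats $\bx^*$ with probability $o(1)$. Indeed, the mean of this probability is at most $N\pi(W)\le1/n$.
\item[(b)] On $W^n$, some neighbor beats $\bx^*$ with probability at least $\frac12-o(1)$. Indeed, for each output in the event in \eqref{eq:sens}, all $N$ neighbors fail to do so with probability at most $e^{-n}$.
\item[(c)] The flip sets of any two neighbors share at most $j=\lceil d/\sqrt{\log n}\,\rceil$ positions. Indeed, a given pair violates this with probability at most $4^d(d/(np_{\min}))^j\le e^{-cd\sqrt{\log n}}$, and there are at most $e^{2Cd}$ pairs.
\end{itemize}
Fix such a realization. Property (b) is the required lower bound on $\Pe(W^n)$.

{\bf Reliability on $W_n$.} When $\bx^*$ is sent, neighbors are handled by (a). Ordinary words are handled by ($*$) and Theorem \ref{thm:true}, applied to the code without the neighbors. For every other transmitted word, Theorem \ref{thm:true} shows that it suffices to prove reliability on $W^n$.

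When an ordinary word is sent, ($*$) is enough, because each neighbor scores within $2d=o(s)$ of $\bx^*$.

It remains to consider a transmitted neighbor $\bb$ with flip set $D$. Couple its output $\bY$ with an output $\bY^*\sim W^n(\cdot|\bx^*)$ so that the two agree outside $D$. By reassigning uniformly chosen surplus symbols, $\bY^*$ can be turned into a sample of $W_n(\cdot|\bx^*)$ with at most $\sum_{x,y}|G_{xy}|$ changes. This number is $o(d)$ with probability $1-o(1)$. By (a), we then have with probability $1-o(1)$ that
\begin{equation}
S(\bb',\bY^*)-S(\bx^*,\bY^*)\le o(d)\qquad\text{for all neighbors }\bb'.
\end{equation}
For $\bb'\neq\bb$, property (c) shows that the same bound holds with $\bY$ in place of $\bY^*$. By ($*$) applied to $\bY^*$, every ordinary word scores at least $\eta p_{\min}s/2-2d>0$ below $\bx^*$ at $\bY$. On the other hand, Hoeffding's inequality gives $S(\bb,\bY)-S(\bx^*,\bY)\ge\eta d/2$ with probability $1-o(1)$. Hence $\bb$ is decoded correctly with probability $1-o(1)$, uniformly in $\bb$. \qed

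\section{Proof of Theorem \ref{thm:avg} (Failure for Average Error)}\label{app:avg}

Now let $\pi(K)$ be the probability that a uniform word of composition $P$ beats $\bx$ at a fixed output of conditional type $K$. The method of types \cite[Ch.~2]{CK} gives
\begin{equation}
\log\pi(K)=-n\Ilm(P,K)+O(\log n), \label{eq:types}
\end{equation}
uniformly in $K$. For the lower bound on $\pi(K)$, the minimizer $V$ in \eqref{eq:LM} must be rounded to a type. To do so, round each $np_1V_1(>\!j)$ up to an integer, and keep $PV$ fixed. Each count $np_1V_1(y)$ is then replaced by its floor or its ceiling, $\E_{V_1}[\ell]$ does not decrease, and $nI(P,V)$ changes by $O(\log n)$.

{\bf A slightly worse type.} Let $U_0$ and $U_1$ be the point masses at the outputs $y_0$ and $y_1$ in \eqref{eq:N2}. Then $\Ilm(P,U)=0$, since the channel with both rows equal to $PU$ is feasible. Set $K^*=(1-t)W+tU$, where $tn\sim n^{1/3}$ is admissible. The function $\Ilm(P,\cdot)$ is convex, so $\Ilm(P,K^*)\le(1-t)\Ilm(P,W)$. By \eqref{eq:types} and Lemma \ref{lem:mono},
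\begin{equation}
\pi(K)\ge e^{cn^{1/3}}\pi(W)\qquad\text{for all }K\preceq K^* \label{eq:worse}
\end{equation}
when $n$ is large.

The counts prescribed by $K^*$ and $W$ differ by $o(\sqrt n)$, and $K^*$ vanishes wherever $W$ does. The central limit theorem and Harris's inequality, used as in the proof of Theorem \ref{thm:true}, give
\begin{equation}
\Pp[\Khat\preceq K^*]\ge2^{-(L_0+L_1-2)}-o(1). \label{eq:worseprob}
\end{equation}

{\bf Specification and analysis of the code.} Draw $N=\lfloor1/(n\pi(W))\rfloor$ independent uniform words of composition $P$. By \eqref{eq:types}, their rate is $\Ilm(P,W)$. If $R=\Ilm(P,W)$, these words form the code. If $R$ is larger and achievable, append them to a rate-$R$ code with $\Pe(W^n)\to0$. That code is reliable on $W_n$ by Theorem \ref{thm:true}. The appended words are a vanishing fraction of the total, so their own error probabilities can be ignored.

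In both cases, the transmitted word faces at least $N-1$ independent random competitors. On $W_n$, one of them beats it with probability at most $N\pi(W)\le1/n$. On $W^n$, the probability that $\Khat\preceq K^*$ and none of them beats it tends to zero by \eqref{eq:worse}. Markov's inequality gives a realization for which both probabilities, averaged over the transmitted word, tend to zero. Together with \eqref{eq:worseprob}, this proves the two claimed bounds.

Finally, a repeated word has error probability one on $W_n$. Such words therefore form a vanishing fraction, and deleting the extra copies preserves both bounds. \qed

\section*{AI Declaration}

This paper was written by an AI system. The numerical values are direct evaluations of the displayed formulas, and no proof relies on numerical optimization.

\end{document}
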